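# EDGE IDENTIFICATION UNDER UNKNOWN BLUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A photograph is commonly modeled as a piecewise regular image convolved with an unknown kernel. The two factors cannot be identified from their convolution, and we ask whether the edges can. We consider images that are $\mathbf C^\alpha$ outside $\mathbf C^\alpha$ edges, with $\alpha>3$, nonvanishing contrast and a fixed a priori bound. The true image satisfies a nondegeneracy condition on its edge directions. The kernel is an arbitrary probability measure with sufficiently small support. The main theorem proves that if the image has a single corner or triple junction, then the blurred image determines all its edges exactly, up to a translation. If there is no junction, the edges are determined up to the addition of a *hedgehog*, a displacement that depends only on the tangent direction and preserves it. For $\mathbf C^\infty$ images without junctions, all small multiples of every smooth hedgehog do occur. In particular, a blurred disc can be equal to a blurred, shaded, noncircular shape of constant width. With a junction, the edges depend continuously on the data, uniformly over the kernels. The dependence is Hölderian if the image has two corners with no common tangent direction and the true kernel is tempered, as are defocus and linear motion kernels.

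**Key words.** edge detection, blind deconvolution, geometric image model, identifiability, hedgehogs

**AMS subject classifications.** 94A08, 42A85, 42B10, 45Q05

## 1. Introduction.

A convolution with an unknown kernel replaces the discontinuities of an image by transitions that may be asymmetric, multiple or infinitely differentiable. It is then not clear that the position of an edge is a property of the observed image at all. This paper shows that the answer is governed by the junctions of the image.

Le Pennec and Mallat [17] model an image as $f=u\star h$. The function $u$ is Hölderian of order $\alpha$ away from curves of the same regularity, and $h$ is an unknown kernel whose support has size $s$. They regard the exact recovery of the edges as ill-posed, and they construct bandelet approximations that need the edges only within an error of order $s$. The pair $(u,h)$ is indeed not identifiable, because part of the blur can be absorbed into the regular variations of $u$. This leaves open whether two explanations of the same image can have different edges.

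We answer this question for $\alpha>3$ and $s$ small, for images that have nonvanishing contrast, obey an a priori bound and are nondegenerate in the sense of Definition 4.1. No regularity, symmetry or invertibility is required of the kernel. One junction then fixes all the edges of the image up to a common translation, including those that are not connected to it. Without a junction, each edge point can be moved by a vector that depends on its tangent direction. We describe these displacements and show that they are the only ambiguity.

Section 2 defines the model and reviews earlier work. Section 3 eliminates the kernel by comparing two parts of the image at suitably chosen frequencies. The main theorem is proved in section 4, which also shows that nondegeneracy cannot be omitted. Section 5 constructs the ambiguities for $\mathbf C^\infty$ images without junctions. Section 6 proves that, with a junction, the identification is stable under noise.

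## 2. Blurred image model.

We first specify the images and kernels, and then discuss what is known about their identification.

Throughout, $\alpha>3$ is fixed and $\mathbf C^\alpha$ is the Hölder space. For integer $\alpha$, the derivatives of order $\alpha-1$ are Lipschitz. We write $Q=[0,1]^2$, $D(x,r)$ for an open disc, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. A *direction* is a unit vector.

An *edge network* is a nonempty finite union of $\mathbf C^\alpha$ curves in the interior of $Q$, parameterized by arc length and called *edges*. An edge is either an arc or a simple closed curve disjoint from the other edges. Arcs meet themselves or each other only at their endpoints, which are called *junctions*. At each junction two or three arc ends meet, with distinct outgoing unit tangents $\tau_j$. If there are two, we require $\tau_1\ne-\tau_2$ and call the junction a *corner*.

**DEFINITION 2.1.** *A function $u$ on $\mathbb R^2$ is a geometric image with edge network $E_u$ if it agrees with a function of $\mathbf C^\alpha(\mathbb R^2)$ on each component of $\mathbb R^2\setminus E_u$, and its jumps across the edges are bounded away from zero. It belongs to $\mathcal G_B$ if*

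- *there are at most $B$ edges, with lengths in $[1/B,B]$, at distance at least $1/B$ from $\partial Q$;*
- *the edges and the functions above have $\mathbf C^\alpha$ norms at most $B$, and the jumps have modulus at least $1/B$;*
- *two points of $E_u$ at distance $d<1/B$ are joined in $E_u$ by a path of length at most $Bd$, and $|\tau_1+\tau_2|\ge1/B$ at each corner.*

Every geometric image belongs to some $\mathcal G_B$. The set $E_u$ is the discontinuity set of $u$. The set $Z_u$ of junctions consists of the points near which $E_u$ is not a $C^1$ curve.

Let $\mathcal K_s$ be the set of all probability measures supported in $\overline{D(0,s)}$. We study the equation

$$u\star h=v\star k\ \text{ on }Q,\qquad u,v\in\mathcal G_B,\quad h,k\in\mathcal K_s. \tag{2.1}$$

Some restriction on $s$ is needed since $u\star v=v\star u$. The bound $B$ prevents one from moving the blur into the image, for example by doubling every edge. Even so, (2.1) does not force $v$ to be a translate of $u$. Indeed, let $\phi$ be a smooth probability density and $\mu=\sigma\delta_0+(1-\sigma)\phi$, with $\sigma<1$ close to $1$. Then $v=u\star\mu$ is a geometric image close to $u$, and $u\star(\mu\star k)=v\star k$.

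We say that a network is *$\delta$-close to $E_u$ in $C^j$* if its edges can be matched with those of $E_u$, respecting incidences at the junctions, and have parameterizations within $\delta$ in $C^j$ of those of $E_u$. The following lemma, proved in Appendix A.1, gives a first coarse location of the edges.

**LEMMA 2.2.** (a) *Every sequence in $\mathcal G_B$ has a subsequence that converges in $L^2_{\rm loc}$ to some $v\in\mathcal G_B$ and whose networks converge to $E_v$ in $C^2$.*

(b) *For $u\in\mathcal G_B$ and $\delta>0$ there exists $s_0>0$ such that $E_v$ is $\delta$-close to $E_u$ in $C^2$ whenever $v\in\mathcal G_B$, $h,k\in\mathcal K_{s_0}$ and $\|u\star h-v\star k\|_{L^2(Q)}\le s_0$.*

Classical edge detectors treat the problem as a regularized differentiation [4, 20]. When the kernel is known, convex boundaries can be estimated at explicit rates [8]. When the sharp image is a known test pattern, the kernel can be estimated [9]. When both are unknown, uniqueness holds for generic finite arrays, by irreducibility of polynomials in two variables [15], and recovery is possible for signals in random subspaces [1]. Neither applies to our model, in which the factorization is not unique.

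Blind deblurring algorithms rely heavily on edges, through total variation priors [5] or by reading projections of the kernel on straight edges [6]. Their behavior is analyzed in [18, 19]. Exact recovery has been proved for one-dimensional piecewise constant signals with small symmetric kernels [21]. We know of no earlier result that decides whether the edges of a piecewise regular image are determined when the kernel has no prescribed form.

## 3. Elimination of the kernel.

### 3.1. High frequencies of a geometric image.

For a direction $\omega$, let $T_u(\omega)$ be the set of points of $E_u\setminus Z_u$ where the edge is normal to $\omega$. At such a point $x$, let $J$ be the jump of $u$ in the direction $\omega$. Let $\kappa=-\omega\cdot\gamma''$ be the signed curvature, where $\gamma$ parameterizes the edge. If $\kappa\neq0$, set

$$a_u(x,\omega)=-i\sqrt{2\pi}\;J\,|\kappa|^{-1/2}\,e^{i\frac\pi4\operatorname{sgn}\kappa}. \tag{3.1}$$

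At a junction $z$, let $\nu_j$ be $\tau_j$ rotated by $\pi/2$, and let $J_j$ be the limit at $z$ of the jump across the $j$th arc in the direction $\nu_j$. Then $\sum_jJ_j=0$. Set

$$b_u(z,\omega)=-\sum_jJ_j\,\frac{\omega\cdot\nu_j}{\omega\cdot\tau_j}. \tag{3.2}$$

At least one $\tau_j$ is parallel to no other. Hence (3.2) is a rational function of the slope of $\omega$ that has a pole, so it has finitely many zeros. At a corner,

$$b_u(z,\omega)=-J_1\,\frac{\det(\tau_1,\tau_2)}{(\omega\cdot\tau_1)(\omega\cdot\tau_2)}. \tag{3.3}$$

A direction $\omega$ is *regular* for $u$ if $\kappa\ne0$ on $T_u(\omega)$, no arc is normal to $\omega$ at a junction, and no $b_u(z,\omega)$ vanishes. By Sard's theorem, the regular directions form a dense open set. On this set $T_u(\omega)$ is finite, and its points $x(\omega)$ are locally $C^2$ functions of $\omega$.

Functions of the direction are extended to $\xi\ne0$ by positive homogeneity of degree $0$. Since $x(\xi)$ moves orthogonally to $\xi$,

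$$\nabla\big(\xi\cdot x(\xi)\big)=x(\xi). \tag{3.4}$$

The next lemma is a stationary phase expansion. Appendix A.2 proves it under our regularity assumption.

**LEMMA 3.1.** *Let $u\in\mathcal G_B$, $\chi\in C_c^\infty(\mathbb R^2)$ and $\xi=\lambda\omega$. As $\lambda\to\infty$, uniformly on compact sets of regular directions,*

$$\widehat{\chi u}(\xi)=\lambda^{-3/2}\sum_{x\in T_u(\omega)}\chi(x)\,a_u(x,\omega)e^{-i\xi\cdot x}+\lambda^{-2}\sum_{z\in Z_u}\chi(z)\,b_u(z,\omega)e^{-i\xi\cdot z}+o(\lambda^{-2}). \tag{3.5}$$

*Suppose that the unit tangent $\tau$ satisfies $|\omega\cdot\tau|\ge\delta$ on $E_u\cap\operatorname{supp}\chi$. Then, whether or not $\omega$ is regular, (3.5) holds with the sums restricted to $\operatorname{supp}\chi$ and a remainder at most $C\lambda^{-3}$, where $C$ depends only on $B$, $\chi$ and $\delta$.*

### 3.2. Cross relation between two windows.

Two signals filtered by the same unknown sequence satisfy a relation from which this sequence is absent. This is the cross relation of multichannel identification [22]. We use two parts of one image as the two channels.

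The difficulty is that cutting out a part does not commute with the convolution. The resulting error must be small compared with $\hat h$, which may have many zeros and decay faster than any power.

Given $u$, $v$ and $s$, a function $\chi\in C_c^\infty$ is a *window* for $\omega$ if there exists $\tilde\chi\in C_c^\infty$, supported in $Q$, such that

- $\tilde\chi=1$ at all points within $3s$ of $\operatorname{supp}\chi$;
- $\operatorname{supp}(\tilde\chi-\chi)$ does not meet $Z_u\cup Z_v\cup T_u(\omega)\cup T_v(\omega)$.

For a window $\chi_j$ we write $U_j=\widehat{\chi_ju}$ and $V_j=\widehat{\chi_jv}$. We also set $G=|\hat h|+|\hat k|$.

**PROPOSITION 3.2.** *Suppose that* (2.1) *holds, and let $\chi_0,\chi_1$ be windows for $\omega$. There exist $r>0$, $C$ and a sequence $\xi_n$, with $|\xi_n|\to\infty$ and $\xi_n/|\xi_n|\to\omega$, such that on every disc $D(\xi_n,r)$ we have $G>0$,*

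$$|U_j\hat h-V_j\hat k|\le C|\xi|^{-3}\,G\qquad(j=0,1), \tag{3.6}$$

*and*

$$|U_1V_0-U_0V_1|\le C|\xi|^{-3}\big(|U_0|+|V_0|+|U_1|+|V_1|\big). \tag{3.7}$$

*Proof of Proposition 3.2.* We select frequencies at which $G$ is maximal relative to a weight adapted to the kernel. Such localizations at infinity, and the use of nonquasianalytic weights, come from the theory of convolution equations [7], [10, Chapter 16]. The following lemma is proved in Appendix A.3.

**LEMMA 3.3.** *There exist a concave increasing function $\varpi$ on $[0,\infty)$, with $\varpi(0)=0$, $\varpi(t)\ge\sqrt t$ and $\int_1^\infty\varpi(t)t^{-2}dt<\infty$, and a sequence $\xi_n$, with $|\xi_n|\to\infty$ and $\xi_n/|\xi_n|\to\omega$, such that $G(\xi_n)>0$ and*

$$G(\xi_n+\zeta)\le e^{\varpi(|\zeta|)}\,G(\xi_n)\qquad\text{for all }\zeta\in\mathbb R^2. \tag{3.8}$$

For such a weight, Ingham's theorem [11] (see also [3]) gives probability densities on $\mathbb R$ with arbitrarily small support and Fourier transform $O(e^{-2\varpi(|t|)})$. Convolve the tensor square of such a density with an indicator function. Since $\varpi$ is subadditive, we obtain a smooth function $\psi$ with

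$$|\hat\psi(\zeta)|\le Ce^{-2\varpi(|\zeta|)}. \tag{3.9}$$

It can be taken equal to $1$ on any given compact set, and supported in any given neighborhood of that set.

First take $\psi=1$ on $\overline{D(0,s)}$. Then $\hat h=(2\pi)^{-2}\hat\psi\star\hat h$, so by (3.8)

$$|\hat h(\xi_n+\zeta)-\hat h(\xi_n)|\le G(\xi_n)\int|\hat\psi(\zeta-\zeta')-\hat\psi(-\zeta')|\,e^{\varpi(|\zeta'|)}d\zeta'.$$

The integral does not depend on $n$, and it tends to $0$ with $\zeta$ by dominated convergence. The same bound holds for $\hat k$. Hence there exists $r>0$ such that

$$G\ge G(\xi_n)/2\quad\text{on }D(\xi_n,r). \tag{3.10}$$

Now take $\psi$ equal to $1$ within $s$ of $\operatorname{supp}\chi_j$, and supported within $2s$ of this set. Let $u^\flat=(\tilde\chi_j-\chi_j)u$ and $v^\flat=(\tilde\chi_j-\chi_j)v$. The support conditions give

$$\psi\,(u\star h)=(\chi_ju)\star h+\psi\,(u^\flat\star h),$$

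and similarly for $v\star k$. With $e=u\star h-v\star k$, it follows that

$$U_j\hat h-V_j\hat k=\widehat{\psi e}-(2\pi)^{-2}\,\hat\psi\star\big(\widehat{u^\flat}\,\hat h-\widehat{v^\flat}\,\hat k\big). \tag{3.11}$$

Here $\psi e=0$. The function $F=|\widehat{u^\flat}|+|\widehat{v^\flat}|$ is bounded, and by Lemma 3.1 it is $O(|\xi|^{-3})$ in a cone around $\omega$. For $\xi\in D(\xi_n,r)$ and $n$ large, (3.8) and (3.9) therefore bound the modulus of (3.11) by

$$C\,G(\xi_n)\int e^{-\varpi(|\zeta|)}F(\xi-\zeta)\,d\zeta\le C'\,G(\xi_n)\,|\xi|^{-3}.$$

With (3.10), this proves (3.6) after discarding finitely many $n$.

Finally, let $R_j=U_j\hat h-V_j\hat k$. Then

$$(U_1V_0-U_0V_1)\,\hat h=V_0R_1-V_1R_0,\qquad(U_1V_0-U_0V_1)\,\hat k=U_0R_1-U_1R_0.$$

Adding the moduli and dividing by $G$ gives (3.7). □

## 4. Identification of the edges.

### 4.1. Markers and hedgehogs.

The cross relation is most useful when one window contributes a single term to (3.5).

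**DEFINITION 4.1.** *A marker of $u$ for a direction $\omega$ is either a point of $T_u(\omega)$ with nonzero curvature, or a junction at which no arc is normal to $\omega$. The image $u$ is nondegenerate if every direction has a marker.*

A small part of the image is enough to ensure this condition. It holds if two junctions have no common tangent direction. It also holds if there is a closed edge on which no two points of zero curvature have parallel tangents, because one of the two points where $\omega\cdot x$ is extremal on that edge is then a marker. The other edges may have straight pieces and infinitely many inflections.

A *hedgehog function* is a real $C^2$ function $q$ on $\mathbb R^2\setminus\{0\}$ such that

$$q(t\xi)=t\,q(\xi)\qquad\text{for all real }t\ne0. \tag{4.1}$$

Its gradient is even and homogeneous of degree $0$, and traces a curve known as a projective hedgehog [16]. On a network without junctions, with unit normal $\nu$, we can thus define

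$$\Phi_q(x)=x+\nabla q(\nu(x)).$$

Let $\rho_q(\omega)$ be the second derivative of $q$ at $\omega$ in the direction orthogonal to $\omega$. The Hessian of $q$ at $\omega$ annihilates $\omega$, and $\nu'=\kappa\tau$ along an edge. Hence

$$\frac{d}{d\ell}\Phi_q=\big(1+\kappa\,\rho_q(\nu)\big)\,\tau. \tag{4.2}$$

When $\nabla q$ is small in $C^1$, the map $\Phi_q$ therefore preserves tangent directions and replaces the curvature $\kappa$ by $\kappa/(1+\kappa\rho_q)$. Linear functions $q$ give the translations. The function $q(\cos\theta,\sin\theta)=\epsilon\cos3\theta$ turns a circle into a noncircular curve of constant width.

### 4.2. Determination of the edge network.

The following theorem is the main result.

**THEOREM 4.2.** *Let $\alpha>3$ and let $u\in\mathcal G_B$ be nondegenerate. There exists $s_0>0$, depending on $u$ and $B$, such that the following holds whenever $v\in\mathcal G_B$, $h,k\in\mathcal K_{s_0}$ and $u\star h=v\star k$ on $Q$.*

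(i) *If $u$ has a junction, then $E_v=E_u+t$ for some $t\in\mathbb R^2$. If $u$ has a corner, then moreover the ratio of the jump of $v$ at $x+t$ to the jump of $u$ at $x$ is the same at all edge points of nonzero curvature.*

(ii) *If $u$ has no junction, then $E_v=\Phi_q(E_u)$ for some hedgehog function $q$.*

(iii) *If $h$ and $k$ are both even, then $E_v=E_u$.*

The constant $s_0$ does not depend on the kernels, which may be singular measures as well as $C^\infty$ functions.

*Proof of Theorem 4.2.* We first choose windows that depend only on $u$ and $B$. Let $\omega_0$ be a direction and $x_0$ a marker for it. Choose $d>0$ so small that $\overline{D(x_0,4d)}\subset Q$ and one of the following holds.

- If $x_0$ is a junction, it is the only junction in this disc, and $\omega_0\cdot\tau$ does not vanish on the edges in the disc.
- Otherwise, the disc contains no junction and meets $E_u$ in one piece of curve, whose curvature does not vanish and whose normal turns by less than $\pi/2$.

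For $\omega$ in the closure of a small open arc $I$ around $\omega_0$, the disc contains exactly one point $x(\omega)$ of $T_u(\omega)\cup Z_u$. This point is a marker and lies in $D(x_0,d/2)$.

Suppose that $E_v$ is close enough to $E_u$ in $C^2$. Then $D(x_0,3d)$ contains exactly one point $y(\omega)$ of $T_v(\omega)\cup Z_v$. It is a marker of the same kind, it lies in $D(x_0,d)$, and $y-x$ is as small as we wish in $C^1(I)$. Finitely many arcs $I$ cover the circle, so by Lemma 2.2 these properties hold for all of them when $s_0$ is small.

Let $\chi_1$ be equal to $1$ on $D(x_0,d)$ and supported in $D(x_0,2d)$. Let $\chi_0$ be equal to $1$ near $[1/B,1-1/B]^2$ and supported in the interior of $Q$. For $s_0$ small, both are windows for every $\omega\in I$.

On the cone over $I$, define $q(\xi)=\xi\cdot(y(\xi)-x(\xi))$. By (3.4), $\nabla q=y-x$. If $\omega\in I$ is regular for both images, let $\sigma(\omega)\ne0$ be the ratio $a_v(y,\omega)/a_u(x,\omega)$ or $b_v(y,\omega)/b_u(x,\omega)$, according to the kind of marker. With $\lambda=|\xi|$, Lemma 3.1 gives, in a cone around $\omega$,

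$$|U_1|\ge c\lambda^{-2},\qquad V_1/U_1=\sigma e^{-iq}+o(\lambda^{-1/2}), \tag{4.3}$$

and all four functions $U_j,V_j$ are $O(\lambda^{-3/2})$. Dividing (3.7) by $U_1$ yields

$$V_0-\sigma e^{-iq}\,U_0=o(\lambda^{-2})\quad\text{on the discs }D(\xi_n,r). \tag{4.4}$$

We now insert (3.5) into (4.4). The result is a finite sum of oscillating terms whose phases $P$ are positively homogeneous of degree $1$. By (3.4), each gradient $\nabla P$ is a point of $T_v(\omega)\cup Z_v$, or a point of $T_u(\omega)\cup Z_u$ translated by $\nabla q(\omega)$. Since $P(\xi)=\xi\cdot\nabla P(\xi)$, two phases agree wherever their gradients do.

On each arc of directions regular for both images, and for each pair of phases, remove the boundary of the closed set where the two gradients agree. What remains is a dense open subset $I'$ of $I$. Near a direction of $I'$, any two phases either coincide or have distinct gradients. Grouping equal phases, we can write (4.4) as

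$$\sum_l\big(\lambda^{-3/2}d_l(\xi)+\lambda^{-2}d'_l(\xi)\big)e^{-iP_l(\xi)}=o(\lambda^{-2}), \tag{4.5}$$

where the $\nabla P_l$ are distinct and $d_l,d'_l$ are continuous functions of the direction.

Fix $\omega\in I'$ and take $\xi=\xi_n+\zeta$ with $|\zeta|<r$. Then

$$P_l(\xi_n+\zeta)=P_l(\xi_n)+\nabla P_l(\omega)\cdot\zeta+o(1).$$

Along a subsequence, $e^{-iP_l(\xi_n)}\to\theta_l$ with $|\theta_l|=1$. Multiplying (4.5) by $\lambda^{3/2}$ and passing to the limit gives

$$\sum_l\theta_l\,d_l(\omega)\,e^{-i\nabla P_l(\omega)\cdot\zeta}=0\qquad(|\zeta|<r).$$

Distinct exponentials are linearly independent on a disc, so $d_l(\omega)=0$. This holds at every direction of $I'$. The terms of order $\lambda^{-3/2}$ in (4.5) therefore vanish identically in a cone around $\omega$. Multiplying by $\lambda^2$ and repeating the argument gives $d_l'(\omega)=0$.

None of the coefficients $a$, $b$, $\sigma$ is zero. We have thus proved that, for $\omega\in I'$,

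$$T_v(\omega)=T_u(\omega)+\nabla q(\omega),\qquad a_v(x+\nabla q(\omega),\omega)=\sigma(\omega)\,a_u(x,\omega)\ \text{ on }T_u(\omega), \tag{4.6}$$

$$Z_v=Z_u+\nabla q(\omega),\qquad b_v(z+\nabla q(\omega),\omega)=\sigma(\omega)\,b_u(z,\omega)\ \text{ on }Z_u. \tag{4.7}$$

As $I$ runs through the finite cover, these relations hold on a dense set of directions.

Call *curved part* of a network the closure of its points of nonzero curvature. The sets $T_u(\omega)$, for these directions, have a dense union in the curved part of $E_u$, and likewise for $v$. Straight pieces are handled by the following lemma, proved in Appendix A.4.

**LEMMA 4.3.** *Let $E'$ and $E''$ be networks with $C^2$ edges, sufficiently close to $E_u$ in $C^1$, both with junction set $Z_u$. If they have the same curved part, then $E'=E''$.*

Suppose that $Z_u\ne\emptyset$. By (4.7), $\nabla q(\omega)$ is the difference $t$ between the centroids of $Z_v$ and $Z_u$. It is thus independent of $\omega$ and $I$, and it is small. By (4.6), $E_v-t$ and $E_u$ have the same curved part, so Lemma 4.3 gives $E_v=E_u+t$. If $z$ is a corner, the tangents at $z$ and $z+t$ now agree, and (3.3) and (4.7) show that $\sigma$ is constant. By (3.1) and (4.6), $\sigma$ is the ratio of the jumps on a dense subset of the curved part. Continuity completes the proof of (i).

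Suppose that $Z_u=\emptyset$. In (4.6) the set $T_u(\omega)$ is finite and nonempty, so $\nabla q(\omega)$ is the difference between the centroids of $T_v(\omega)$ and $T_u(\omega)$. This difference does not depend on $I$, and it is unchanged when $\omega$ is replaced by $-\omega$. By continuity, the local functions $q=\xi\cdot\nabla q$ fit together into one hedgehog function, with $\nabla q$ of class $C^2$ and small in $C^1$. By (4.2) and (4.6), $\Phi_q(E_u)$ is close to $E_u$ in $C^1$ and has the same curved part as $E_v$. Lemma 4.3 proves (ii).

Finally, if $h$ and $k$ are even, then $\hat h$ and $\hat k$ are real. By (3.6) and (4.3),

$$\hat h-\sigma e^{-iq}\,\hat k=o(1)\,G\quad\text{on }D(\xi_n,r).$$

Hence $|\hat k|\ge cG$ on these discs for $n$ large, and the imaginary part of $\sigma e^{-iq}$ tends to $0$ on them. Along a subsequence, this function of $\zeta=\xi-\xi_n$ tends to a nonzero multiple of $e^{-i\nabla q(\omega)\cdot\zeta}$. The limit is real on a disc only if $\nabla q(\omega)=0$. Together with (i) and (ii), this proves (iii). □

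In case (ii), relation (4.6) shows what is conserved: $J|\kappa|^{-1/2}$, up to a factor that depends only on the direction. A deformation of the edges must therefore be compensated by a change of contrast. If $u$ and $v$ have the same jumps at corresponding points, then $1+\kappa\rho_q(\omega)$ is constant on $T_u(\omega)$. Since $\kappa$ takes both signs on this set, $\rho_q=0$ and $\Phi_q$ is a translation. This parallels Kobayashi's determination of a smooth planar convex body of positive curvature from the zeros of its Fourier transform, which encode its widths and its ratios of opposite curvatures [12, 2].

Nondegeneracy cannot be omitted, even for binary images with corners. Let $\ell=1/(2n)$, and let $g$ be a small smooth $\ell$-periodic function. Let $u_g$ be the indicator function of

$$\big\{x:\ \tfrac14<x_1<\tfrac34,\quad\tfrac14<x_2-g(x_1-\tfrac14)<\tfrac34\big\},$$

and let $\mu_g$ be the law of $(t,g(t))$ for $t$ uniform in $[0,\ell]$. Then $u_g=w\star\mu_g$, where $w$ is $\ell$ times the length measure on the segments $\{\frac14+j\ell\}\times[\frac14,\frac34]$, $0\le j<n$. Consequently

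$$u_0\star\mu_g=u_g\star\mu_0.$$

A square blurred by a wavy motion is thus equal to a wavy square blurred by a straight motion. This happens within a fixed class $\mathcal G_B$ and for arbitrarily small kernels. The square has no marker for the directions normal to its sides.

## 5. Ambiguity without junctions.

We now show that the displacements of Theorem 4.2(ii) occur, with nonnegative smooth kernels. A geometric image is said to be $\mathbf C^\infty$ if its edges and the functions in Definition 2.1 are infinitely differentiable.

**THEOREM 5.1.** *Let $u$ be a $\mathbf C^\infty$ geometric image without junctions, and let $q$ be a $C^\infty$ hedgehog function. There exists $c>0$ such that, for $0<s\le1$ and $0\le\epsilon\le cs$, there are $C^\infty$ kernels $h_\epsilon,k\in\mathcal K_s$ and a $\mathbf C^\infty$ geometric image $v_\epsilon$ with*

$$u\star h_\epsilon=v_\epsilon\star k\ \text{ on }Q\qquad\text{and}\qquad E_{v_\epsilon}=\Phi_{\epsilon q}(E_u). \tag{5.1}$$

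*There exists $B'$, depending only on $u$, such that for each $s$ we have $v_\epsilon\in\mathcal G_{B'}$ for all sufficiently small $\epsilon$. If $\epsilon>0$ and $q$ is not linear, then $E_{v_\epsilon}$ is not a translate of $E_u$.*

Without a bound on the regular variations of $v_\epsilon$, the edges can thus be deformed by a fixed fraction of $s$. This is the order of the error allowed in [17]. With such a bound, a smaller but nonzero deformation remains possible.

*Proof of Theorem 5.1.* Let $K_\epsilon$ be the tempered distribution whose Fourier transform is $e^{-i\epsilon q}$. It is real because $q$ is odd, and $K_0=\delta_0$. For $|x|>\epsilon\max|\nabla q|$, the phase $x\cdot\xi-\epsilon q(\xi)$ has no critical point. Integrating by parts at high frequencies shows that $K_\epsilon(x)$ is smooth in $(x,\epsilon)$ on this set.

The essential point is that $K_\epsilon$ maps jump discontinuities to jump discontinuities and creates no other singularity. This is again a consequence of the oddness of $q$, and it is proved in Appendix B.

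**LEMMA 5.2.** *There exists $\epsilon_0>0$, depending on $E_u$ and $q$, with the following property. Let $w$ be compactly supported and $C^\infty$ on each side of $E_u$, up to the edges. For $0\le\epsilon\le\epsilon_0$, the set $\Phi_{\epsilon q}(E_u)$ is an edge network, and $w\star K_\epsilon$ is $C^\infty$ in $(x,\epsilon)$ on each side of it, up to the edges. Its jump at $\Phi_{\epsilon q}(x)$ is $(1+\epsilon\kappa\rho_q)^{-1/2}$ times the jump of $w$ at $x$.*

Choose $c\le\epsilon_0$ with $c\max|\nabla q|\le1/10$. Let $\chi\in C_c^\infty(D(0,s/4))$ be equal to $1$ on $D(0,s/8)$. Then $(1-\chi)K_\epsilon$ is smooth in $(x,\epsilon)$.

Let $k$ be a smooth probability density that is positive exactly on $D(0,s/3)$. The function $(\chi K_\epsilon)\star k-k$ is smooth in $(x,\epsilon)$ and vanishes for $\epsilon=0$. It is supported in $\overline{D(0,7s/12)}$, where $k\star k$ is bounded below. Hence, for some $M$,

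$$|(\chi K_\epsilon)\star k-k|\le M\epsilon\;k\star k.$$

It follows that $(\chi K_\epsilon+M\epsilon k)\star k\ge k$. In particular, the total mass $m_\epsilon$ of $\chi K_\epsilon+M\epsilon k$ is at least $1$. Define

$$\mu_\epsilon=\frac{\chi K_\epsilon+M\epsilon k}{m_\epsilon},\qquad h_\epsilon=\mu_\epsilon\star k,\qquad v_\epsilon=u+\phi\,(u\star\mu_\epsilon-u),$$

where $\phi\in C_c^\infty$ is equal to $1$ on $[-1,2]^2$. Then $h_\epsilon$ is a smooth element of $\mathcal K_s$, and $v_\epsilon\star k=u\star h_\epsilon$ on $Q$.

Let $w$ be the product of $u$ with a smooth cutoff equal to $1$ within distance $1$ of $\operatorname{supp}\phi$. Near $\operatorname{supp}\phi$, the function $m_\epsilon\,u\star\mu_\epsilon$ differs from $w\star K_\epsilon$ by a smooth function of $(x,\epsilon)$. By Lemma 5.2, $v_\epsilon$ is a $\mathbf C^\infty$ geometric image, and (5.1) holds.

The edges of $v_\epsilon$ and its values on each region depend smoothly on $\epsilon$, and $v_0=u$. As $\epsilon\to0$, the regions converge smoothly to those of $u$, so they have uniformly bounded extension operators. The bounds of Definition 2.1 therefore hold for small $\epsilon$ with a constant that depends only on $u$.

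Finally, (4.2) gives $T_{v_\epsilon}(\omega)=T_u(\omega)+\epsilon\nabla q(\omega)$, and $T_u(\omega)$ is compact and nonempty. If $E_{v_\epsilon}=E_u+t$, then $\epsilon\nabla q(\omega)=t$ for every $\omega$, so $\epsilon q$ is linear. □

The kernels in this proof do not depend on $u$. By linearity, the same ambiguity affects the sum of two images without junctions whose edges cross. Such transparent crossings do not fix the edges, which is why our junctions have two or three arcs.

Say that the edges of $u$ are *identifiable in $\mathcal G_B$* if, for some $s>0$, equation (2.1) forces $E_v$ to be a translate of $E_u$. Theorems 4.2 and 5.1 give a dichotomy.

**COROLLARY 5.3.** *Let $u$ be a nondegenerate $\mathbf C^\infty$ geometric image. For all sufficiently large $B$, the edges of $u$ are identifiable in $\mathcal G_B$ if and only if $u$ has a junction.*

## 6. Stability under noise.

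We now suppose only that

$$\|u\star h-v\star k\|_{L^2(Q)}\le\eta. \tag{6.1}$$

The error on the edges is measured by

$$\Delta(u,v)=\min_{t\in\mathbb R^2}d_H(E_v,E_u+t),$$

where $d_H$ is the Hausdorff distance.

**THEOREM 6.1.** *Let $u\in\mathcal G_B$ be nondegenerate and have a junction, and let $s_0$ be as in Theorem* 4.2. *For every $\delta>0$ there exists $\eta>0$ such that* (6.1) *implies $\Delta(u,v)\le\delta$, for all $v\in\mathcal G_B$ and all $h,k\in\mathcal K_{s_0}$.*

*Proof of Theorem 6.1.* Otherwise there are $v_n,h_n,k_n$ with $\Delta(u,v_n)>\delta$ that satisfy (6.1) with $\eta=1/n$. Along a subsequence, $h_n$ and $k_n$ converge weakly to some $h,k\in\mathcal K_{s_0}$, and $v_n$ converges to some $v\in\mathcal G_B$ as in Lemma 2.2. Then $u\star h=v\star k$ on $Q$ and $\Delta(u,v)\ge\delta$, which contradicts Theorem 4.2. □

To obtain a rate we restrict the true kernel, while still allowing $\hat h$ to vanish. Let $H(\xi)=\max_{|\zeta|\le1}|\hat h(\xi+\zeta)|$. We say that $h$ is *tempered of order $\beta\ge0$* if, for some $K$,

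$$H(\xi+\zeta)\le K(1+|\zeta|)^\beta H(\xi)\qquad\text{for all }\xi,\zeta. \tag{6.2}$$

The uniform measure on a disc, which models defocus, has $H\asymp(1+|\xi|)^{-3/2}$ and is tempered of order $3/2$. The uniform measure on a segment of direction $\tau$, which models linear motion, has $H\asymp(1+|\xi\cdot\tau|)^{-1}$ and is tempered of order $1$.

**THEOREM 6.2.** *Let $u\in\mathcal G_B$ have two corners such that no tangent at the first is parallel to a tangent at the second. There exists $s_0>0$, depending on $u$ and $B$, with the following property. If $h\in\mathcal K_{s_0}$ satisfies* (6.2), *then for all $v\in\mathcal G_B$, all $k\in\mathcal K_{s_0}$ and all $\eta>0$,* (6.1) *implies*

$$\Delta(u,v)\le C\,\eta^{1/(\beta+3)}, \tag{6.3}$$

*where $C$ depends only on $u$, $B$, $K$ and $\beta$.*

*Proof of Theorem 6.2.* Since $\Delta$ is bounded, we may assume that $\eta$ is small. Let $\Lambda=\eta^{-1/(\beta+3)}$, and let $z_1,z_2$ be the two corners.

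Choose closed sets of directions $I_1,I_2$ such that $z_j$ is a marker for every direction of $I_j$, their interiors cover the circle, and $I_1\cap I_2$ contains an arc. Take $s_0$ small. By Lemma 2.2, $v$ has corners $z_j+t_j$ with $|t_j|\le1/20$. As in the proof of Theorem 4.2, there is a fixed window $\chi_j$ around $z_j$ for all directions near $I_j$, and $\chi_0$ is a window for all directions.

Set

$$\sigma_j(\xi)=\frac{b_u(z_j,\xi)}{b_v(z_j+t_j,\xi)},\qquad m_j(\xi)=\sigma_j(\xi)\,e^{i\xi\cdot t_j}.$$

By (3.3), $\sigma_j$ is real, and $\sigma_j$, $1/\sigma_j$ and their derivatives are bounded on $I_j$, uniformly in $v$. For large $\xi$ in the cone over $I_j$, Lemma 3.1 gives

$$|V_j|\ge c|\xi|^{-2},\qquad U_j/V_j=m_j+O(|\xi|^{-1}). \tag{6.4}$$

We first bound $\hat k$. Let $W=H+\eta(1+|\xi|)^3$ and $M=\sup G/W$, which is finite. The weight $W$ satisfies (6.2) with exponent $\max(\beta,3)$. Apply (3.11) with a fixed smooth $\psi$. Since $|\widehat{\psi e}|\le C\eta$, we obtain

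$$|U_j\hat h-V_j\hat k|\le C(1+M)\,|\xi|^{-3}\,W. \tag{6.5}$$

This holds in the cone over $I_j$ for $j=1,2$, and in all directions for $j=0$. With (6.4), it gives for all large $\xi$

$$|\hat k|\le CH+C(1+M)|\xi|^{-1}W.$$

Since $H(0)=1$, (6.2) also gives $H\ge K^{-1}(1+|\xi|)^{-\beta}$, so $G/W$ is uniformly bounded on bounded sets. Hence $M\le C+M/2$, and $M$ is bounded by a constant.

For $|\xi|\le2\Lambda$, the lower bound on $H$ implies $W\le CH$. On the part of the cone over $I_j$ where $\Lambda/2\le|\xi|\le2\Lambda$, (6.4) and (6.5) therefore give

$$|\hat k-m_j\hat h|\le C\Lambda^{-1}H,\qquad|(U_0-m_jV_0)\,\hat h|\le C\big(\Lambda^{-1}|V_0|+\Lambda^{-3}\big)H. \tag{6.6}$$

We next divide by $\hat h$ where it is not small. The identity $\hat h=(2\pi)^{-2}\hat\psi\star\hat h$, with $\psi=1$ on $\overline{D(0,s_0)}$, and (6.2) give $|\nabla\hat h|\le CH$. By the definition of $H$, there is thus $c>0$ such that the set

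$$S=\{\xi:\ |\hat h(\xi)|\ge cH(\xi)\}$$

contains a disc of radius $c$ inside every disc of radius $2$.

The region where (6.6) holds for both values of $j$ contains a disc of radius $c\Lambda$. At the points of $S$ in this disc, $|m_1-m_2|\le C/\Lambda$. Since the $\sigma_j$ are real, $|\sin(\xi\cdot(t_1-t_2))|\le C/\Lambda$ at these points. Since $|t_1-t_2|\le1/10$, this sine is at most $1/2$ in modulus on a whole disc of radius $c\Lambda/2$. This forces

$$|t_1-t_2|\le C/\Lambda. \tag{6.7}$$

We finally compare the responses of $u$ and $v$ to an edge detector at scale $1/\Lambda$. Take a nonzero $\theta\ge0$ in $C_c^\infty((1/2,2))$, and let $\Theta(\xi)=i\xi\,\theta(|\xi|)$. Write $\Theta=\Theta_1+\Theta_2$, with $\Theta_j$ smooth and supported in the cone over $I_j$. Define $g_j$ by

$$\hat g_j(\xi)=\Theta_j(\xi/\Lambda)\,\big(U_0-m_jV_0\big)(\xi).$$

The function $\chi_0v$ is bounded and has bounded variation, so $\int_{|\xi|\ge\Lambda/2}|V_0|^2\le C/\Lambda$. By (6.6), $\|\hat g_j\|_{L^2(S)}\le C\Lambda^{-3/2}$. Outside $D(0,3)$, the $L^2$ norm of $g_j$ is $O(\Lambda^{-2})$, because the filters decay rapidly at scale $1/\Lambda$.

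The Logvinenko–Sereda theorem [14] states that if a set $S$ has measure bounded below in all discs of a given radius, then $\|\hat g\|_{L^2}\le C\|\hat g\|_{L^2(S)}$ for all $g\in L^2$ supported in a given disc. Applying it to $g_j\mathbf 1_{D(0,3)}$ gives $\|g_j\|_{L^2}\le C\Lambda^{-3/2}$. As $\hat g_j$ is supported in $D(0,2\Lambda)$, it follows that $\|g_j\|_\infty\le C\Lambda^{-1/2}$. In terms of Fourier multipliers,

$$\big[\Theta(D/\Lambda)(\chi_0u)\big](x)=\sum_{j=1}^2\big[(\sigma_j\Theta_j)(D/\Lambda)(\chi_0v)\big](x+t_j)+O(\Lambda^{-1/2}). \tag{6.8}$$

All filters in (6.8) have zero mean.

Let $R$ be a large constant, and let $x\in E_u$ be at distance at least $R/\Lambda$ from $Z_u$. In a disc of radius $cR/\Lambda$ around $x$, the network $E_u$ is a single piece of curve. The left side of (6.8) therefore differs by $O(R^{-1}+\Lambda^{-1})$ from the response to a straight step, whose modulus is $\pi^{-1}|J|\int\theta\ge c$.

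If $x+t_1$ were at distance at least $R/\Lambda$ from $E_v$, then by (6.7) the right side would be $O(R^{-1}+\Lambda^{-1/2})$. This is impossible for $R$ and $\Lambda$ large. Every point of $E_u$ is within $CR/\Lambda$ of such a point $x$, so $E_u+t_1$ lies within $C/\Lambda$ of $E_v$. Dividing $\hat g_j$ by $m_j$ exchanges the roles of $u$ and $v$, and gives the reverse inclusion. Hence $\Delta(u,v)\le C/\Lambda$, which is (6.3). □

Under these hypotheses, the precision with which the edge network can be located, up to translation, tends to zero with the noise, although the width of the unknown blur stays fixed. The exponent in (6.3) is not claimed to be optimal. The constant $s_0$ comes from a compactness argument, the range $1\le\alpha\le3$ of [17] is not covered, and we do not provide a fast reconstruction algorithm.

## Appendix A. Proofs of lemmas for Theorem 4.2.

### A.1. Lemma 2.2: Coarse location.

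*Proof of Lemma 2.2.* (a) Let $v_n\in\mathcal G_B$. After extraction, the networks have the same combinatorial structure and the lengths of their edges converge. By the Arzelà–Ascoli theorem, we may assume that their constant speed parameterizations converge in $C^2$.

The last condition of Definition 2.1 says that $|x-y|\ge B^{-1}\min(1,d_E(x,y))$, where $d_E$ is the path distance in the network. This inequality passes to the limit. It shows that no new intersections appear and that the outgoing tangents at a junction remain distinct. The other bounds on the edges also pass to the limit, which is therefore an admissible network $E$.

In each component $\Omega$ of $\mathbb R^2\setminus E$, fix a point. Let $F_{n,\Omega}$ be the $\mathbf C^\alpha$ function that represents $v_n$ on the region containing this point. Every compact subset of $\Omega$ eventually lies in that region. After extraction, $F_{n,\Omega}$ converges locally uniformly to a function $F_\Omega$ of norm at most $B$.

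Define $v=F_\Omega$ on each $\Omega$. Then $v_n\to v$ boundedly and almost everywhere. The jumps of $v$ are limits of those of $v_n$, so $v\in\mathcal G_B$ and $E_v=E$.

(b) Otherwise there are counterexamples $v_n,h_n,k_n$ with $s_0=1/n$. Uniformly on $\mathcal G_B\times\mathcal K_s$ we have $\|v\star k-v\|_{L^2(Q)}\le C\sqrt s$. Hence $v_n\to u$ in $L^2(Q)$. The limit given by (a) agrees with $u$ on $Q$, so it has the same edges and junctions. This is a contradiction. □

### A.2. Lemma 3.1: Fourier expansion.

*Proof of Lemma 3.1.* Let $w=\chi u$, and let $w_1,w_2$ be its first two derivatives in the direction $\omega$, computed off $E_u$. As a distribution,

$$\partial_\omega w=w_1+(\omega\cdot\nu)[w]\,d\ell,$$

where $[w]$ is the jump in the direction $\nu$. Applying this identity twice gives

$$\hat w(\xi)=\frac{L(w)}{i\lambda}+\frac{L(w_1)+\hat w_2(\xi)}{(i\lambda)^2},\qquad L(w)=\int_{E_u}(\omega\cdot\nu)[w]\,e^{-i\lambda\omega\cdot x}d\ell. \tag{A.1}$$

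The function $w_2$ has bounded variation, so $\hat w_2=O(\lambda^{-1})$. We split the line integrals with a partition of unity.

Where $|\omega\cdot\tau|\ge\delta$, the phase is $C^3$ with no critical point, and the amplitudes are $C^2$. One integration by parts gives $L(w_1)=O(\lambda^{-1})$. Two integrations by parts show that, up to $O(\lambda^{-2})$, $L(w)$ is the sum of the endpoint terms

$$\chi(z)\,J_j\,\frac{\omega\cdot\nu_j}{i\lambda\,\omega\cdot\tau_j}\,e^{-i\xi\cdot z}.$$

This gives the second sum in (3.5) and the last assertion of the lemma.

Near a point $x=\gamma(0)$ of $T_u(\omega)$, van der Corput's lemma gives $L(w_1)=O(\lambda^{-1/2})$. For $L(w)$, put $\varphi(t)=\omega\cdot(x-\gamma(t))$, so that $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=\kappa$. Let $\vartheta=\min(\alpha-3,1/2)$. The functions

$$\frac{\varphi'(t)}t=\int_0^1\varphi''(rt)\,dr,\qquad\frac{\varphi(t)}{t^2}=\int_0^1(1-r)\,\varphi''(rt)\,dr$$

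are $C^{1,\vartheta}$ and do not vanish near $0$. The new variable $y=t\,|2\varphi/t^2|^{1/2}$ therefore has a positive $C^{1,\vartheta}$ derivative, equal to $|\varphi'/t|\,|2\varphi/t^2|^{-1/2}$. The contribution to $L(w)$ becomes

$$e^{-i\xi\cdot x}\int A(y)\,e^{\pm i\lambda y^2/2}dy,\qquad\pm=\operatorname{sgn}\kappa.$$

Here $A(0)=\chi(x)J|\kappa|^{-1/2}$. Locally uniformly in $\omega$, the function $A$ is bounded in $C^{1,\vartheta}$ and has bounded support.

Write $A(y)=A(0)e^{-y^2}+yA_1(y)$. The integral of the first term is

$$A(0)\,(2\pi/\lambda)^{1/2}e^{\pm i\pi/4}+O(\lambda^{-3/2}).$$

That of the second is $\pm i\lambda^{-1}\int A_1'(y)e^{\pm i\lambda y^2/2}dy$. The functions $A_1'$ are $O(|y|^{\vartheta-1})$ near $0$, equicontinuous away from $0$ and rapidly decreasing. They thus form a relatively compact subset of $L^1$, and the Riemann–Lebesgue lemma shows that this term is uniformly $o(\lambda^{-1})$. Inserting these estimates into (A.1) gives (3.5). □

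### A.3. Lemma 3.3: Choice of the frequencies.

*Proof of Lemma 3.3.* The function $\lambda\mapsto\hat h(\lambda\omega)$ is entire of exponential type, bounded by $1$ on $\mathbb R$ and equal to $1$ at $0$. The logarithm of the modulus of such a function is integrable against $(1+\lambda^2)^{-1}d\lambda$ [13, Chapter III]. Hence $N(\lambda)=\log(2/|\hat h(\lambda\omega)|)$ satisfies

$$\int_1^\infty N(\lambda)\,\lambda^{-2}d\lambda<\infty.$$

Since $\int_2^\infty(\lambda\log\lambda)^{-1}d\lambda=\infty$, we can choose $\lambda_n\ge4^n$, for $n\geq1$, such that $N(\lambda_n)<4^{-n}\lambda_n/\log\lambda_n$. Define

$$\varpi(t)=\sqrt t+\sum_{n\ge1}\frac{2^{-n}}{\log\lambda_n}\,\min(t,2^{-n}\lambda_n).$$

This function is continuous, concave and increasing, and it vanishes at $0$. It is therefore subadditive. Its integral against $t^{-2}$ over $[1,\infty)$ is finite, because $\int_1^\infty\min(t,T)t^{-2}dt=1+\log T$ for $T\ge1$.

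Let $\xi_n$ maximize $G(\xi)\,e^{-\varpi(|\xi-\lambda_n\omega|)}$ over $\mathbb R^2$. The maximum exists and is positive, and subadditivity gives (3.8). Comparing with the value at $\lambda_n\omega$ and using $G\le2$, we get

$$\varpi(|\xi_n-\lambda_n\omega|)\le N(\lambda_n)<\varpi(2^{-n}\lambda_n).$$

Thus $|\xi_n-\lambda_n\omega|<2^{-n}\lambda_n$, which implies $|\xi_n|\to\infty$ and $\xi_n/|\xi_n|\to\omega$. □

### A.4. Lemma 4.3: Straight pieces.

*Proof of Lemma 4.3.* Let $\gamma$ be an edge of $E_u$. The corresponding edges $\gamma_1\subset E'$ and $\gamma_2\subset E''$ are close to $\gamma$ in $C^1$ and have the same endpoints as $\gamma$, if any. They are therefore normal graphs over $\gamma$.

The outgoing tangents at each junction are distinct, and different edges are separated away from the junctions. Hence $\gamma_1$ can meet $E''$, and $\gamma_2$ can meet $E'$, only where the two graphs agree.

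Consider a maximal open interval on which the graphs differ. Neither graph has a point of nonzero curvature there, since such a point belongs to both networks. Both are thus straight on this interval, which consequently is not a whole closed curve. They are then two segments with the same endpoints, so they coincide. This contradiction proves that $\gamma_1=\gamma_2$. □

## Appendix B. Proof of the lemma for Theorem 5.1.

*Proof of Lemma 5.2.* For small $\epsilon$, the map $\Phi_{\epsilon q}$ is a smooth embedding of $E_u$ in the interior of $Q$.

If the Fourier transform of a function is rapidly decreasing, its convolution with $K_\epsilon$ is smooth in $(x,\epsilon)$. By a partition of unity and a rotation, we may thus assume that

$$w(x)=F(x)\,\mathbf 1_{x_2>g(x_1)},$$

where $F\in C_c^\infty$, and $g$ is smooth with bounded derivatives and describes the edge on $\operatorname{supp}F$.

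The Fourier transform of $w(y,\cdot)$ at a frequency $\lambda\in\mathbb R$ is $e^{-i\lambda g(y)}A(y,\lambda)$. Integration by parts gives

$$A(y,\lambda)\sim\sum_{j\ge0}A_j(y)\,(i\lambda)^{-j-1}\qquad(\lambda\to\pm\infty), \tag{B.1}$$

with $A_j(y)=\partial_2^jF(y,g(y))$. The coefficients are the same for both signs of $\lambda$.

Conversely, an expansion of this form that can be differentiated in $y$ and in additional parameters implies smoothness up to each side of the graph, with jump $A_0$. To see this, let $r=x_2-g(y)$. The function $r^je^{-r}\mathbf 1_{r>0}/j!$ has Fourier transform $(1+i\lambda)^{-j-1}$. Subtracting a combination of finitely many of these, with smooth coefficients, leaves a remainder with any prescribed number of continuous derivatives. It therefore suffices to establish such an expansion for $w\star K_\epsilon$.

Let $\Xi\in C_c^\infty(\mathbb R)$ be equal to $1$ near the closure of the range of $-g'$. Iterating (A.1) and integrating by parts along the edge shows that $(1-\Xi(\xi_1/\xi_2))\,\hat w(\xi)$ is rapidly decreasing. We discard this part and the bounded frequencies.

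Put $p(z)=q(z,1)$ and $\xi=(\lambda z,\lambda)$. By (4.1), $q(\xi)=\lambda p(z)$ for both signs of $\lambda$. Up to the discarded terms, the Fourier transform of $w\star K_\epsilon$ in the variable $x_2$ is therefore

$$\frac{|\lambda|}{2\pi}\iint e^{i\lambda\varphi}\,\Xi(z)\,A(y,\lambda)\,dy\,dz,\qquad\varphi=(x_1-y)z-g(y)-\epsilon p(z). \tag{B.2}$$

The critical points of $\varphi$ satisfy $z=-g'(y)$ and $x_1=y+\epsilon p'(z)$. For small $\epsilon$ there is exactly one, and it depends smoothly on $(x_1,\epsilon)$. Denote the critical value by $-g_\epsilon(x_1)$. Euler's identity $p-zp'=\partial_2q(z,1)$ gives

$$(x_1,g_\epsilon(x_1))=(y,g(y))+\epsilon\,\nabla q(-g'(y),1).$$

The graph of $g_\epsilon$ is thus the displaced edge.

At the critical point, the Hessian determinant of $\varphi$ is

$$-(1-\epsilon g''p'')=-\frac{dx_1}{dy}=-(1+\epsilon\kappa\rho_q),$$

by (4.2). It is negative for small $\epsilon$, so the Hessian has signature zero.

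For a real phase in two variables with one nondegenerate critical point of signature zero, the stationary phase theorem [10, Theorems 7.7.5 and 7.7.6] gives, for $a\in C_c^\infty$ and $\lambda\to+\infty$,

$$\frac{|\lambda|}{2\pi}\iint e^{i\lambda\varphi}a\,dy\,dz\sim e^{-i\lambda g_\epsilon(x_1)}\,|\det\varphi''|^{-1/2}\sum_{l\ge0}(i\lambda)^{-l}L_la. \tag{B.3}$$

The $L_l$ are differential operators with real coefficients, evaluated at the critical point, and $L_0$ is the identity. The expansion can be differentiated in $(x_1,\epsilon)$. Taking complex conjugates shows that (B.3) also holds as $\lambda\to-\infty$, with the same operators.

Inserting (B.1) into (B.2) and applying (B.3) gives $e^{-i\lambda g_\epsilon(x_1)}$ times an expansion of the form (B.1). Its coefficients are the same for both signs of $\lambda$, and they vanish unless $(y,g(y))\in\operatorname{supp}F$. The leading one is $(1+\epsilon\kappa\rho_q)^{-1/2}A_0(y)$. This proves the lemma. □

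## REFERENCES

[1] A. Ahmed, B. Recht, and J. Romberg, *Blind deconvolution using convex programming*, IEEE Trans. Inform. Theory, 60 (2014), pp. 1711–1732.

[2] G. Bianchi, *The covariogram and Fourier–Laplace transform in $\mathbb C^n$*, Proc. London Math. Soc., 113 (2016), pp. 1–23.

[3] G. Björck, *Linear partial differential operators and generalized distributions*, Ark. Mat., 6 (1966), pp. 351–407.

[4] J. Canny, *A computational approach to edge detection*, IEEE Trans. Pattern Anal. Mach. Intell., 8 (1986), pp. 679–698.

[5] T. F. Chan and C.-K. Wong, *Total variation blind deconvolution*, IEEE Trans. Image Process., 7 (1998), pp. 370–375.

[6] T. S. Cho, S. Paris, B. K. P. Horn, and W. T. Freeman, *Blur kernel estimation using the Radon transform*, in Proceedings of the IEEE Conference on Computer Vision and Pattern Recognition, 2011.

[7] C.-C. Chou, *La transformation de Fourier complexe et l'équation de convolution*, Lecture Notes in Math. 325, Springer, Berlin, 1973.

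[8] A. Goldenshluger and A. Zeevi, *Recovering convex boundaries from blurred and noisy observations*, Ann. Statist., 34 (2006), pp. 1375–1394.

[9] P. Hall and P. Qiu, *Nonparametric estimation of a point-spread function in multivariate problems*, Ann. Statist., 35 (2007), pp. 1512–1534.

[10] L. Hörmander, *The Analysis of Linear Partial Differential Operators*, Vols. I and II, Springer, Berlin, 1983.

[11] A. E. Ingham, *A note on Fourier transforms*, J. London Math. Soc., 9 (1934), pp. 29–32.

[12] T. Kobayashi, *Asymptotic behaviour of the null variety for a convex domain in a non-positively curved space form*, J. Fac. Sci. Univ. Tokyo Sect. IA Math., 36 (1989), pp. 389–478.

[13] P. Koosis, *The Logarithmic Integral* I, Cambridge University Press, Cambridge, UK, 1988.

[14] O. Kovrijkine, *Some results related to the Logvinenko–Sereda theorem*, Proc. Amer. Math. Soc., 129 (2001), pp. 3037–3047.

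[15] R. G. Lane and R. H. T. Bates, *Automatic multidimensional deconvolution*, J. Opt. Soc. Amer. A, 4 (1987), pp. 180–188.

[16] R. Langevin, G. Levitt, and H. Rosenberg, *Hérissons et multihérissons (enveloppes paramétrées par leur application de Gauss)*, in Singularities, Banach Center Publ. 20, Warsaw, 1988, pp. 245–253.

[17] E. Le Pennec and S. Mallat, *Bandelet image approximation and compression*, Multiscale Model. Simul., 4 (2005), pp. 992–1039.

[18] A. Levin, Y. Weiss, F. Durand, and W. T. Freeman, *Understanding blind deconvolution algorithms*, IEEE Trans. Pattern Anal. Mach. Intell., 33 (2011), pp. 2354–2367.

[19] D. Perrone and P. Favaro, *A clearer picture of blind deconvolution*, arXiv:1412.0251, 2014.

[20] V. Torre and T. Poggio, *On edge detection*, IEEE Trans. Pattern Anal. Mach. Intell., 8 (1986), pp. 147–163.

[21] A. Weinmann, M. Storath, and L. Demaret, *The $L^1$-Potts functional for robust jump-sparse reconstruction*, SIAM J. Numer. Anal., 53 (2015), pp. 644–673.

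[22] G. Xu, H. Liu, L. Tong, and T. Kailath, *A least-squares approach to blind channel identification*, IEEE Trans. Signal Process., 43 (1995), pp. 2982–2993.
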